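\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\luna}{\pi_{\mathrm{LUNA}}}
\newcommand{\scan}{\pi_{\mathrm{SCAN}}}
\newcommand{\ymin}{\underline{y}}

\title{Pricing against a Learning Retailer:\\ A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supplier who sells through a learning retailer faces an order curve that is unknown and keeps moving. Zhao, Zhu and Haskell showed that their policy LUNA has dynamic regret $\tilde O(M^{1/3}V^{1/3}T^{2/3})$ over $T$ periods, when demand takes $M$ values and the retailer's beliefs move by at most $V$ in total Kolmogorov distance.

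We give a short, self-contained proof of all three parts of their theorem, for the same policy and without logarithmic factors. One inequality, which charges the regret of a period to the probability of a restart in that period, replaces their regret decomposition and both of their concentration arguments. We make explicit three conditions on which the original argument relies, and show that the theorem fails if any of them is dropped.

We also give a second route to the same guarantees that uses no probability. A deterministic policy, which raises each trial price by the profit it just missed, has regret $O(\sqrt{(1+V)T})$ for any bounded demand.
\end{abstract}

\section{Introduction}

A retailer who estimates demand from data changes his response to a wholesale price as the data accumulate. His supplier sees only the orders, and has to find a good price while the response drifts. \citet{zzh}, henceforth ZZH, modeled this situation by placing a variation budget on the retailer's beliefs. Their main result (Theorem~2 of the arXiv version, to which all our references and comparisons apply) bounds the dynamic regret of a restarting policy $\luna$.

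Any analysis of this problem has to deal with two obstacles.
\begin{enumerate}
\item \textbf{Discontinuous Profits:} A tiny change in beliefs can wipe out the profit at a given price. A budget on beliefs is therefore not a budget on rewards.
\item \textbf{Unobserved Changes:} A price that the supplier is not using can become much better than the one she is using, and she may take a long time to notice.
\end{enumerate}
The proof of ZZH has eleven lemmas. It splits the regret around a surrogate price and sorts the periods into good and bad. It then bounds the number of bad periods and the number of probes with high probability, using two results of \citet{ka}, and takes a union bound over epochs. This leads to our question: \emph{Can the theorem be proved directly, one period at a time?}

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the theorem for $\luna$ itself (Theorem~\ref{thm:luna}), with explicit constants and no logarithms. The main step is Lemma~\ref{lem:period}, an inequality that holds in every exploitation period and can simply be summed. We never count bad periods or probes, and we need no tail bound. The only outside tools are the tower property and H\"older's inequality.

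\item We handle the discontinuity through one fact about quantiles (Lemma~\ref{lem:demand}): a retailer who orders more at a higher price must have changed his beliefs in proportion to the price gap. Both kinds of restart are instances of this fact.

\item A reader who needs the guarantees, but not the particular policy, can skip randomization altogether. We give a deterministic policy whose analysis consists of a count and a telescoping sum (Theorem~\ref{thm:scan}). It attains all three bounds (Corollary~\ref{cor:scan}), covers continuous demand, and improves the dependence on $T$ to $\sqrt T$.
\end{enumerate}

\subsection{Related Works}

\noindent\textbf{Contract Design with Learning:} The model, the policy $\luna$ and the rates in Theorem~\ref{thm:luna} are due to ZZH. So is the idea that restarts certify variation and hence are few. Our Lemma~\ref{lem:restart} has the content of their Lemmas~2 and~4, our count of epochs is their Lemma~8, and the last case of our Lemma~\ref{lem:period} corresponds to their Lemma~5. We prove all of these here. \citet{ccoss} study a supplier--retailer game with i.i.d.\ demand, and apply Lipschitz global optimization to the supplier's profit when the retailer knows the demand distribution.

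\medskip
\noindent\textbf{Non-stationary Online Learning:} Variation budgets for bandits go back to \citet{bgz}. The random tests and shrinking threshold of $\luna$ come from \citet{ka}. That a change cannot survive random tests for long is the principle behind their analysis. \citet[proof of Theorem~5.2]{plstw} use it in expectation for a pricing problem. Lemma~\ref{lem:period} is a one-period form of this principle, with weights that follow the changing test rate.

\medskip
\noindent\textbf{Dynamic Pricing and Global Optimization:} \citet{plstw} and \citet{fr} post prices to a unit-demand buyer whose value drifts. Under a known variation budget, the latter obtain regret $O((\sqrt{VT}+1)\log T)$ from binary search, restarts and a price margin. Our deterministic policy shares their periodic search and margin. Binary search is unavailable for a multimodal profit function, so we use the skipping rule of \citet{ev} and observe that its cost telescopes.

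\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:learning} presents the two policies and their bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Electronic Companion at the end of the paper.

\section{Problem Formulation}\label{sec:model}

Write $[N]=\{1,\dots,N\}$. The supplier (she) produces at unit cost $c$ and the retailer (he) sells at unit price $s$, where $0\le c<s$. Demand lies in a known interval $[0,\bar\xi]$ with $\bar\xi>0$. In each period $t\in[T]$ the supplier posts a price $w_t\in[0,s]$, sees the retailer's order, and earns $w_t-c$ per unit ordered. She observes nothing else.

\subsection{Retailer Model}

In period $t$ the retailer holds a perceived distribution on $[0,\bar\xi]$, with CDF $\hat F_t$. It may be random and may depend on the history. He places the newsvendor order $q(w_t;\hat F_t)$, where
\begin{equation}\label{eq:order}
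q(w;F)=\min\{x\ge 0: F(x)\ge 1-w/s\}\quad\text{for } w>0,\qquad q(0;F)=\bar\xi .
\end{equation}
The choice at $w=0$ is the one ZZH make in proving their Lemmas~3 and~4. Prices $w\ge s$ draw no order, so a policy that calls for a price above $s$ can post $s$ instead. Let $d_K(F,G)=\sup_x|F(x)-G(x)|$ be the Kolmogorov distance.

\begin{lemma}\label{lem:demand}
If $w,w'\ge0$ and $q(w';G)<q(w;F)$, then $w-w'<s\,d_K(F,G)$.
\end{lemma}
\noindent
For $F=G$, this says that orders are nonincreasing in the price.

\subsection{Supplier's Regret}

Put
\[
q_t(w)=q(w;\hat F_t),\qquad \varphi_t(w)=(w-c)q_t(w),\qquad \varphi_t^*=\sup_{w\in[0,s]}\varphi_t(w),\qquad B=s\bar\xi .
\]
The regret in period $t$ is $r_t=\varphi_t^*-\varphi_t(w_t)$. Profits lie in $[-c\bar\xi,(s-c)\bar\xi]$, so $0\le r_t\le B$. Let $\mathcal M(V,T)$ be the class of retailers with
\[
\sum_{t=1}^{T-1}d_K(\hat F_t,\hat F_{t+1})\le V
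\]
along every sequence of prices. The dynamic regret of a policy $\pi$ is
\[
\reg(\pi,T)=\sup_{\mathcal M(V,T)}\E\Big[\sum_{t=1}^T r_t\Big].
\]

Both policies below divide $[T]$ into consecutive epochs. We write $V_i$ for the sum of $d_K(\hat F_t,\hat F_{t+1})$ over the periods $t<T$ of epoch $i$, with $V_i=0$ if there is no such epoch. Thus $\sum_iV_i\le V$, and any two beliefs held during epoch $i$ are within distance $V_i$.

\section{Learning Retailer}\label{sec:learning}

\subsection{Discrete Demand Distributions}

\begin{assumption}\label{ass:discrete}
Every $\hat F_t$ is supported on known points $0\le y_1<\dots<y_M=\bar\xi$.
\end{assumption}

\begin{assumption}\label{ass:timing}
The belief $\hat F_t$ is fixed before the supplier makes her random draw in period $t$.
\end{assumption}
\noindent
Let $\ymin$ be the smallest positive support point. We now recall $\luna$. It takes an integer $K\ge1$, and each of its epochs has two phases.

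\subsubsection{Exploration Phase of $\luna$}
In the first $K$ periods of the epoch, post the grid prices
\[
\bar w_k=c+(k-1)(s-c)/K,\qquad k\in[K].
\]
Let $u$ be a grid price that earned the most, $y$ the order it drew, and $\rho=(u-c)y\ge0$ its profit.

\subsubsection{Exploitation Phase of $\luna$}
Suppose $t$ is the $n_t$-th period of the epoch, with $n_t>K$. Set $\Delta_t=\sqrt{M/n_t}$ and form $M+1$ tests:
\begin{align*}
\text{test }0:&\quad p_0=\max\{u-\Delta_t/y,\,0\}, &&\text{which \emph{fires} if } q_t(p_0)<y;\\
\text{test }m\in[M]:&\quad p_m=c+(\rho+\Delta_t)/y_m+s/K, &&\text{which \emph{fires} if } q_t(p_m)\ge y_m .
\end{align*}
With probability $\min\{\Delta_t,1\}$ draw $m$ uniformly from $[M]$, and otherwise take $m=0$. Post $p_m$. If the drawn test fires, \emph{restart}: the epoch ends and a new one begins.

When $y_1=0$, these formulas can involve division by zero. We then take $p_0=u$ if $y=0$, and let test $1$ post $s$ and never fire.

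\subsubsection{Regret Bound}

Parts (i)--(iii) below are Theorem~2 of ZZH, with $O$ in place of $\tilde O$.

\begin{theorem}\label{thm:luna}
Suppose Assumptions~\ref{ass:discrete} and~\ref{ass:timing} hold. Let $\Lambda=B+\bar\xi/\ymin$ and $J=(BV)^{2/3}(T/M)^{1/3}$. For all $K\ge1$ and $V\ge0$,
\begin{equation}\label{eq:main}
\reg(\luna,T)\le 5\Lambda\sqrt{MT(1+J)}+\frac{BT}{K}+BK(1+J).
\end{equation}
In particular, for $\bar\xi V=\Omega(\sqrt{M/T})$ the following hold, with $s$ and $\ymin$ treated as constants.
\begin{enumerate}
\item[(i)] For every $K\ge1$,
\[
\reg(\luna,T)=O\big(\bar\xi^{4/3}V^{1/3}M^{1/3}T^{2/3}+\bar\xi T/K+\bar\xi^{5/3}KV^{2/3}M^{-1/3}T^{1/3}\big).
\]
\item[(ii)] For $K=\lceil T^{1/3}V^{-1/3}\bar\xi^{-1/3}\rceil$,
\[
\reg(\luna,T)=O\big(\bar\xi^{4/3}V^{1/3}M^{1/3}T^{2/3}\big).
\]
\item[(iii)] For $K=\lceil T^{1/3}\bar\xi^{-1/3}\rceil$, which does not use $V$, and $MV=\Omega(1)$,
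\[
\reg(\luna,T)=O\big(\bar\xi^{4/3}V^{1/3}M^{1/3}T^{2/3}+\bar\xi^{4/3}V^{2/3}M^{-1/3}T^{2/3}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:conditions}
Three conditions appear here that are not in the statement of ZZH. Their theorem is false if any one of them is dropped, as Section~\ref{ec:examples} shows.
\begin{enumerate}
\item[(a)] The forms (i)--(iii) need a lower bound on $V$. ZZH use one when they absorb the last epoch into $\tilde O(\cdot)$, and again for the grid error in (iii). Any fixed $V>0$ qualifies as $T$ grows, and \eqref{eq:main} covers every $V$.
\item[(b)] The constant depends on $\ymin$, because $p_0$ can fall below cost. For integer demand, $1/\ymin\le1$ and the dependence disappears.
\item[(c)] The model of ZZH formally lets $\hat F_t$ depend on $w_t$. Their computation of the restart probability, however, holds $\hat F_t$ fixed during the draw, which is Assumption~\ref{ass:timing}. The policy of Section~\ref{sec:general} does not need this assumption.
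\end{enumerate}
\end{remark}

\subsection{Proof Outline of Theorem~\ref{thm:luna} ($\luna$)}

\paragraph{Restarts are paid for by variation.}
A restart exhibits two periods in which the higher price drew the larger order, so Lemma~\ref{lem:demand} applies.

\begin{lemma}\label{lem:restart}
If epoch $i$ ends with a restart in period $t$, then $\Delta_t\le BV_i$.
\end{lemma}

\paragraph{Regret is paid for by restarts.}
Let $X_t$ be the indicator of a restart in period $t$. Let $\E_t$ denote expectation given the past and $\hat F_t$. If some test would fire, a restart has probability at least about $1/\sqrt{Mn_t}$. If none would, then $p_0$ is nearly optimal. One inequality covers both cases.

\begin{lemma}\label{lem:period}
In every exploitation period,
\[
\E_t[r_t]\le 2\Lambda\Delta_t+B/K+B\sqrt{Mn_t}\;\E_t[X_t].
\]
\end{lemma}

\paragraph{Combining the two.}
An epoch contains at most one restart. Summing Lemma~\ref{lem:period} therefore charges an epoch of length $L$ only $5\Lambda\sqrt{ML}$, apart from exploration and grid error. Lemma~\ref{lem:restart} limits the number of epochs to $1+J$, and \eqref{eq:main} follows. Section~\ref{ec:luna} contains the whole argument.

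\subsection{General Demand Distributions}\label{sec:general}

We now drop Assumptions~\ref{ass:discrete} and~\ref{ass:timing} and give the second route, which shares only Lemma~\ref{lem:demand} with the first. A pass over the grid can cost $BK$, which is why $\luna$ uses random tests to decide when to repeat it. We make the pass cheap enough to repeat on a schedule.

The policy $\scan$ takes an integer $K\ge1$ and sets $h=s/K$. It keeps a \emph{record} $(u,y)$, initially $(c,0)$, which carries over between epochs. Throughout, $\rho$ stands for the current value of $(u-c)y$. Each epoch runs as follows.

\begin{quote}
\textbf{Exploration.} Set $x=c$. While $x<s$, do the following. Post $x$ and observe the order $q$. If $(x-c)q>\rho$, replace the record by $(x,q)$. Then move from $x$ to
\begin{equation}\label{eq:skip}
x^+=x+h+\frac{\rho-(x-c)q}{\bar\xi}.
\end{equation}
\textbf{Exploitation.} In each of the next $K$ periods, post $\max\{u-h,c\}$. If $u-h\ge c$ and the order is below $y$, lower $u$ by $h$. Call this a \emph{markdown}.
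\end{quote}

Rule \eqref{eq:skip} does two jobs. The prices it skips could not have beaten the record by more than $B/K$. And since each shortfall from the record moves the price up, the shortfalls of a whole pass add up to at most $2B$.

\begin{theorem}\label{thm:scan}
For every $K\ge1$ and every retailer in $\mathcal M(V,T)$, the policy $\scan$ satisfies, on every sample path,
\[
\sum_{t=1}^T r_t\le B\,(K+4T/K+7KV).
\]
\end{theorem}

\begin{corollary}\label{cor:scan}
Under Assumption~\ref{ass:discrete} alone, parts (i)--(iii) of Theorem~\ref{thm:luna} hold for $\scan$, with the same choices of $K$.
\end{corollary}

Other choices of $K$ do better. We may assume $V\le T-1$, and then $K=\lceil\sqrt{T/(1+V)}\rceil$ gives regret $O(B\sqrt{(1+V)T})$. For comparison, Theorem~3 of ZZH has order $V^{1/4}T^{3/4}$ for continuous demand and known $V$. If $V$ is unknown, $K=\lceil\sqrt T\rceil$ gives $O(B(1+V)\sqrt T)$. This is $O(B\sqrt T\log T)$ against a retailer who uses the empirical distribution, since then $d_K(\hat F_t,\hat F_{t+1})\le1/t$.

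\section{Conclusion}\label{sec:conclusion}

The theorem of ZZH comes down to two charges: regret is charged to restarts, and restarts are charged to the retailer's variation. Making the first charge period by period removes the concentration arguments, and the logarithms with them. If the policy may be changed, a scan that skips unpromising prices removes the random tests as well. We leave open whether regret of order $\sqrt{(1+V)T}$ can be attained without knowing $V$.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bf Electronic Companion}\end{center}

\section{Additional Material for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:demand}]
Let $x=q(w';G)$. Since $x<\bar\xi$, we have $w'>0$, which settles the case $w=0$. For $w>0$, definition \eqref{eq:order} gives $G(x)\ge1-w'/s$ and $F(x)<1-w/s$. Subtract.
\end{proof}

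\section{Additional Material for Section~\ref{sec:learning}}

\subsection{Proof of Theorem~\ref{thm:luna}}\label{ec:luna}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
By Lemma~\ref{lem:demand}, it suffices to find two prices posted in the epoch, at least $\Delta_t/\bar\xi$ apart, of which the higher drew the strictly larger order.

If test $0$ fired, then $q_t(p_0)<y\le\bar\xi$. Hence $p_0>0$, so $p_0=u-\Delta_t/y$. Take $p_0$ and $u$.

If test $m\ge1$ fired, the order was positive, so $p_m<s$. Then $a=c+\rho/y_m$ satisfies $\bar w_1\le a<s-s/K\le\bar w_K$. The first grid price $\bar w_k$ above $a$ is at most $a+s/K=p_m-\Delta_t/y_m$. It drew an order below $y_m$, since otherwise it would have earned more than $\rho$. Take $\bar w_k$ and $p_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:period}]
Recall that $r_t\le B$. If $\Delta_t>1/2$, the first term on the right exceeds $B$. So let $\Delta_t\le1/2$. By Assumption~\ref{ass:timing}, each of the $M+1$ tests is then drawn with conditional probability at least $\Delta_t/M=1/\sqrt{Mn_t}$. If some test would fire, the last term on the right is therefore at least $B$.

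Suppose that no test would fire. A price $w$ with $q_t(w)=y_m>0$ lies below $p_m$, because $q_t(p_m)<y_m$. It thus earns at most $(p_m-c)y_m$. All other prices earn zero, so
\[
\varphi_t^*\le\rho+\Delta_t+B/K .
\]
Also $q_t(p_0)\ge y$ and $0\le u-p_0\le\Delta_t/\ymin$, so
\[
\varphi_t(p_0)=(u-c)\,q_t(p_0)-(u-p_0)\,q_t(p_0)\ge\rho-\Delta_t\bar\xi/\ymin .
\]
A test other than $0$ is drawn with probability $\Delta_t$. Hence
\[
\E_t[r_t]\le(1+\bar\xi/\ymin+B)\Delta_t+B/K\le2\Lambda\Delta_t+B/K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:luna}]
Let the epochs have lengths $L_1,\dots,L_I$, which sum to $T$. Exploration costs at most $BKI$. Over the exploitation periods of epoch $i$,
\[
\sum_t\Delta_t\le2\sqrt{ML_i}\qquad\text{and}\qquad\sum_t\sqrt{Mn_t}\,X_t\le\sqrt{ML_i},
\]
the latter because only the last period can be a restart. The past determines $n_t$, so we can sum Lemma~\ref{lem:period} by the tower property. With $B\le\Lambda$ and $\sum_i\sqrt{L_i}\le\sqrt{TI}$, this gives
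\[
\E\Big[\sum_{t=1}^Tr_t\Big]\le\E\Big[5\Lambda\sqrt{MTI}+\frac{BT}K+BKI\Big].
\]
Each epoch $i<I$ ends with a restart, so $\sqrt{M/L_i}\le BV_i$ by Lemma~\ref{lem:restart}. By H\"older's inequality,
\[
I-1\le\sum_{i<I}(BV_i)^{2/3}(L_i/M)^{1/3}\le(BV)^{2/3}(T/M)^{1/3}=J .
\]
This proves \eqref{eq:main}.

If $\bar\xi V=\Omega(\sqrt{M/T})$, then $1+J=O(J)$, and \eqref{eq:main} becomes (i). In (ii) and (iii), write the prescribed $K$ as $\lceil z\rceil$. If $z<1$, the claimed bound is $\Omega(\bar\xi T)$ and holds trivially. Otherwise $z\le K\le2z$, and we substitute in (i). In (iii), the term $\bar\xi T/K\le\bar\xi^{4/3}T^{2/3}$ is absorbed because $MV=\Omega(1)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:scan} and Corollary~\ref{cor:scan}}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
Let $N_i$ be the number of markdowns in epoch $i$. None occurs before the record is first replaced. After a replacement by $(x,q)$ and before the next replacement, the $j$-th markdown sees an order below $q$ at the price $x-jh$. By Lemma~\ref{lem:demand}, the belief has then moved by at least $j/K$ since the replacement. These stretches of time are disjoint, so
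\begin{equation}\label{eq:markdowns}
\sum_iN_i\le KV .
\end{equation}

Exploration prices rise by at least $h$ per period, so an exploration phase has at most $K$ periods. The first phase thus costs at most $BK$. For all later periods, write
\[
r_t=(\varphi_t^*-\rho_t)+(\rho_t-\varphi_t(w_t)),
\]
where $\rho_t$ is the value of $\rho$ at the end of period $t$.

\medskip\noindent\emph{Part I of the regret.}
Let $\bar\rho$ be the value of $\rho$ at the end of exploration phase $i$. Let $t$ be one of the at most $2K$ periods in the next two phases, and put $D=V_i+V_{i+1}$. Fix $w\in[0,s]$. If $w-sD<c$, then $\varphi_t(w)\le BD$. Otherwise, let $x$ be the last price of exploration phase $i$ with $x\le w-sD$, and let $q$ be the order it drew. Then $w\le x^++sD$, and $q_t(w)\le q$ by Lemma~\ref{lem:demand}. By \eqref{eq:skip},
\[
\varphi_t(w)\le(x-c)q+\bar\xi(x^+-x)+BD\le\bar\rho+B/K+BD .
\]
Only markdowns lower $\rho$, each by at most $B/K$, so $\rho_t\ge\bar\rho-BN_i/K$. Therefore
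\[
\varphi_t^*-\rho_t\le B/K+B\,(V_i+V_{i+1}+N_i/K).
\]
By \eqref{eq:markdowns}, these terms sum to at most $BT/K+6BKV$.

\medskip\noindent\emph{Part II of the regret.}
The shortfall $\rho_t-\varphi_t(w_t)$ is always at most $B$. In an exploration phase, \eqref{eq:skip} bounds it by $\bar\xi(w_{t+1}-w_t)$ in every period but the last. The phase therefore contributes at most $2B$, and there are at most $T/K$ such phases after the first.

In an exploitation period without a markdown, either the order is at least $y$ at the price $u-h\ge c$, or the price is $c$ and $\rho_t\le hy$. Either way the shortfall is at most $hy\le B/K$. With \eqref{eq:markdowns}, the shortfalls sum to at most $3BT/K+BKV$.

Adding $BK$ and the two parts proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scan}]
The regret never exceeds $BT$. So in Theorem~\ref{thm:scan} we may replace $KV$ by $\min\{KV,T\}\le\sqrt{KVT}$. Since $KJ\cdot\sqrt{MTJ}=BKVT$ and $B\ge s\ymin$,
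\[
\sqrt{KVT}\le\frac{KJ+\sqrt{MTJ}}{2\sqrt{s\ymin}} .
\]
The regret of $\scan$ is thus at most a constant times the right side of \eqref{eq:main}, from which (i)--(iii) were deduced.
\end{proof}

\subsection{Examples for Remark~\ref{rem:conditions}}\label{ec:examples}

These examples are not used in the proofs. In all of them $s=1$. By Lemma~\ref{lem:restart}, $\luna$ never restarts against a fixed belief.

\begin{example}[Small $V$]
Let $c=0$ and let demand equal $1$, so that $V=0$ and $\varphi_t^*=1$. With $K=T$ the policy only explores and has regret at least $T/2$, whereas (i) would give $\tilde O(1)$. For any $K$, each price it posts is at most $1-1/K$ or draws no order. Its regret is thus at least $T/K$, which is of order $T^{2/3}$ in (iii), however small $V$ is.
\end{example}

\begin{example}[Small $\ymin$]
Let $c=1/2$, and let the fixed belief put mass $3/4$ on $1/T$ and mass $1/4$ on $1$. Every grid price draws the order $1/T$. Hence $\Delta_t/y\ge1$ and $p_0=0$, a price that loses $1/2$ each time it is posted. For $K\le T/2$ the regret is $\Omega(T)$, although $M=2$, $\bar\xi=1$ and the retailer is in $\mathcal M(1,T)$.
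\end{example}

\begin{example}[Beliefs that react to the draw]
Let $c=0$, let the support be $\{1,4\}$, let $V=T^{2/3}$, and choose $K$ as in (ii). Let $F$ be the point mass at $1$ and $G$ the uniform distribution on $\{1,4\}$. The retailer takes $\hat F_t=G$ if $w_t\ge1/2$ and $\hat F_t=F$ otherwise. He freezes his belief after $\lfloor V\rfloor$ switches, so he is in $\mathcal M(V,T)$.

Until he freezes, his orders are those of the fixed belief $F$. Against that belief, $\luna$ earns at most $1$ per period and posts $O(K+\sqrt T)=o(V)$ prices below $1/2$ in expectation. By Markov's inequality, with probability $1-o(1)$ it posts fewer than $V/3$ such prices. The belief is then never frozen, and $\varphi_t^*=2$ in all other periods. The regret is $\Omega(T)$, whereas (ii) would give $\tilde O(T^{8/9})$.
\end{example}

\end{document}
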